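\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Optimal Regret Bound for\\
Private Stochastic Decision-Theoretic Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider full-information online learning with $K$ actions, i.i.d.\ losses in $[0,1]$, and pure event-level $\varepsilon$-differential privacy.
Cesari and Colomboni \cite{cesari2026} answered a COLT open problem of Hu and Mehta \cite{hu2024} by showing that their randomized-prefix softmax algorithm has regret at most $1000\,(\log K/\dmin+\log K/\varepsilon)$, where $\dmin$ is the smallest gap.
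We give a short proof of their theorem, for the same algorithm, with the bound
\[
  \Reg_T\le 130\,\frac{\log K}{\dmin}+16\,\frac{\log K}{\varepsilon}.
\]
The proof has no case distinction between small and large gaps and no grouping of actions.
It bounds the gap of the selected action by twice its empirical gap plus a deviation term.
The empirical gaps telescope, by exchangeability and Jensen's inequality.
The deviation term does not involve the algorithm, and one tail integral bounds it.
The same argument shows that the random prefix can be dropped.
\end{abstract}

\section{Introduction}

In stochastic decision-theoretic online learning \cite{freund1997}, a learner repeatedly picks one of $K$ actions and then sees the losses of all of them, with the loss vectors drawn i.i.d.
If the best action beats every other by at least $\dmin$ in expectation, the best possible regret without privacy has order $\log K/\dmin$ \cite{kotlowski2018,mourtada2019}.

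Pure $\varepsilon$-differential privacy adds a second term.
Hu, Huang, Mehta, and Hegde \cite{hu2021} showed that regret of order
\[
  \frac{\log K}{\dmin}+\frac{\log K}{\varepsilon}
\]
is unavoidable, and Hu and Mehta \cite{hu2024} asked for the exact rate.
Wu and Wang \cite{wu2026} came within a factor $\log K$ in the second term.
Cesari and Colomboni \cite{cesari2026} then matched the lower bound.
They reduce the regret of their algorithm to $\sum_{m\ge1}F_m$, where $F_m$ is the expected gap of an action drawn from the softmax of $m$ samples.
Most of their proof goes into bounding this sum, with one argument for small gaps and another for large gaps.

We bound the sum by a single decomposition.
For every action $j$,
\[
  \text{gap of $j$}\ \le\ 2\cdot(\text{empirical gap of $j$ on $m$ samples})+W_m,
\]
where $W_m$ is the smallest number that makes this true for all $j$.
The softmax is symmetric in its $m$ samples, so its expected empirical gap equals its expected excess loss on the \emph{last} sample.
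That is the excess loss of a learner who sees each loss vector before acting, and its sum over $m$ telescopes to give the privacy term.
The variable $W_m$ depends on the losses alone, and Hoeffding's inequality gives $\sum_m\E[W_m]\le16\log K/\dmin$.

\paragraph{Contributions.}
We reprove the main theorem of \cite{cesari2026} in full, with smaller constants.
The new part is the proof of Lemma~\ref{lem:master}.
The only outside results it uses are the inequalities of Jensen and Hoeffding, once each.
As a by-product, which the main proof does not need, Section~\ref{sec:why} obtains the optimal rate without random prefixes, both for the softmax and for the Laplace selection rule of \cite{hu2021}.

\section{Related Work}

\paragraph{Private stochastic online learning.}
The algorithms of \cite{hu2021,wu2026,cesari2026} all work in blocks of doubling length and use each block for one differentially private \cite{dwork2006} selection.
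The selection is made by report-noisy-max in \cite{hu2021,wu2026} and by the exponential mechanism \cite{mcsherry2007} in \cite{cesari2026}.
The privacy terms proved in these three papers have order $\log K\log T/\varepsilon$, $\log^2K/\varepsilon$, and $\log K/\varepsilon$, respectively.
More recent work treats other models, such as adversarial experts with small losses \cite{li2026} and stochastic contextual bandits \cite{attias2026}.

\paragraph{The solution of the open problem.}
The closest work is \cite{cesari2026}, which contains the only earlier proof of the optimal rate that we know.
The algorithm, the privacy argument (Proposition~\ref{prop:privacy}), and the reduction to prefix lengths (Lemma~\ref{lem:clock}) come from that paper, and we include proofs to be self-contained.
The idea of charging the privacy term to a telescoping log-partition function also appears there, for the actions with large gaps.

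\paragraph{Classical tools.}
Inequality \eqref{eq:btl} below is the exponential-weights form of the be-the-leader lemma \cite{hannan1957,kalai2005}.
Trading an empirical average for a single sample by symmetry is standard in leave-one-out and stability arguments \cite{haussler1994,shalev2010}.
Comparing a mean with a multiple of its empirical version is the usual device behind localized and offset empirical processes \cite{bartlett2005,liang2015}.

\paragraph{This work.}
What we add is the observation that these three tools together bound the softmax errors of all actions at once, at any temperature.

\section{Model}

Let $K\ge2$ and $[K]=\{1,\ldots,K\}$.
The loss vectors $X_1,X_2,\ldots\in[0,1]^K$ are i.i.d., with no assumption on the dependence between coordinates.
In round $t$ the learner picks $I_t\in[K]$, using $X_1,\ldots,X_{t-1}$ and its own independent randomness, and then $X_t$ is revealed.
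We assume that exactly one action has the smallest expected loss, and we label it $1$.
The gaps and the pseudoregret are
\[
  \Delta_j=\E[X_{1,j}-X_{1,1}]\in[0,1],
  \qquad
  \dmin=\min_{j\ge2}\Delta_j>0,
  \qquad
  \Reg_T=\sum_{t=1}^T\E[\Delta_{I_t}].
\]
We write $\Delta=(\Delta_1,\ldots,\Delta_K)$, and logarithms are natural.

\begin{definition}[Event-level pure differential privacy]
An algorithm is $\varepsilon$-differentially private if, whenever two fixed inputs $x_{1:t},x'_{1:t}\in([0,1]^K)^t$ of any length $t$ agree in all rounds but at most one,
\[
  \Pb_x\bigl((I_1,\ldots,I_t)\in S\bigr)
  \le e^\varepsilon\,\Pb_{x'}\bigl((I_1,\ldots,I_t)\in S\bigr)
  \qquad\text{for all }S\subseteq[K]^t.
\]
Here $\Pb_x$ refers to the randomness of the algorithm when it is run on $x_{1:t}$.
\end{definition}

\section{Algorithm and Main Result}

We recall the randomized-prefix softmax algorithm of \cite{cesari2026}, which has a parameter $\eta>0$.
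For $r\ge0$ let
\[
  B_r=\{2^r,\ldots,2^{r+1}-1\},
  \qquad
  C_r=\{m\in\mathbb{Z}:2^{r-1}<m\le2^r\}.
\]
The algorithm plays the same action $A_r$ in all rounds of $B_r$.
The law of $A_0$ is arbitrary but does not depend on the losses.
When $B_r$ ends, the algorithm draws a prefix length $M_r$ uniformly from $C_r$, and then sets $A_{r+1}=j$ with probability
\begin{equation}\label{eq:softmax}
  \frac{\exp(-\eta L_{r,j})}{\sum_{i=1}^K\exp(-\eta L_{r,i})},
  \qquad\text{where}\quad
  L_{r,j}=\sum_{t=2^r}^{2^r+M_r-1}X_{t,j}.
\end{equation}
Each draw uses fresh randomness.

\begin{theorem}[Gap-dependent private regret]\label{thm:main}
For every $\eta>0$, the randomized-prefix softmax algorithm is $2\eta$-differentially private.
For all $K\ge2$ and $T\ge1$, and all i.i.d.\ losses in $[0,1]^K$ with a unique best action,
\begin{equation}\label{eq:eta-bound}
  \Reg_T\le1+64\,\frac{\log K}{\dmin}+8\,\frac{\log K}{\eta}.
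\end{equation}
In particular, given $\varepsilon>0$, the choice $\eta=\min\{\varepsilon/2,1/8\}$ is $\varepsilon$-differentially private and gives
\begin{equation}\label{eq:eps-bound}
  \Reg_T\le130\,\frac{\log K}{\dmin}+16\,\frac{\log K}{\varepsilon}.
\end{equation}
\end{theorem}

The order of \eqref{eq:eps-bound} matches the lower bound of \cite{hu2021}.

\begin{remark}[Relation to \cite{cesari2026}]
Theorem~1 of \cite{cesari2026} is the case $\eta=\min\{\varepsilon/2,1/8\}$, with constants $800$ and $16$ in \eqref{eq:eta-bound} and with both constants equal to $1000$ in \eqref{eq:eps-bound}.
It therefore follows from Theorem~\ref{thm:main}.
We keep the cap $1/8$ only so that the algorithm is the same.
\end{remark}

\section{Proofs}

\subsection{Auxiliary facts}

Hoeffding's inequality \cite[Theorem~2]{hoeffding1963} states that if $U_1,\ldots,U_m\in[-1,1]$ are independent with mean $\mu$, then
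\begin{equation}\label{eq:hoeffding}
  \Pb\Bigl(\mu-\frac1m\sum_{s=1}^mU_s\ge u\Bigr)\le e^{-mu^2/2}
  \qquad(u>0).
\end{equation}
We also need one integral:
\begin{equation}\label{eq:integral}
  \int_0^\infty\min\{1,(K-1)e^{-cu}\}\,du
  =\frac{\log(K-1)+1}{c}
  \le\frac{2\log K}{c}
  \qquad(c>0).
\end{equation}
For the equality, split the range at $u=\log(K-1)/c$.
The inequality follows from $e(K-1)\le4(K-1)\le K^2$.

\subsection{Privacy}

\begin{proposition}[Event-level privacy]\label{prop:privacy}
The algorithm is $2\eta$-differentially private.
\end{proposition}

\begin{proof}
Take two inputs of length $t\in B_s$ that differ in one round, and condition on $M_0,\ldots,M_{s-1}$, whose law does not depend on the input.
Under either input, $A_0,\ldots,A_s$ are then independent.
The law of $A_{r+1}$ depends only on the losses in $B_r$, so at most one of these actions changes its law.
For that action each $L_{r,j}$ moves by at most $1$, so the numerator and the denominator in \eqref{eq:softmax} each change by a factor of at most $e^\eta$.
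Hence the probability of each value of $(A_0,\ldots,A_s)$ changes by a factor of at most $e^{2\eta}$.
Average over the prefix lengths, and sum over the values for which $(I_1,\ldots,I_t)\in S$.
\end{proof}

\subsection{Reduction to prefix lengths}

Let $Y_{s,j}=X_{s,j}-X_{s,1}$.
The vectors $Y_s\in[-1,1]^K$ are i.i.d.\ with mean $\Delta$.
For $m\ge0$ define
\[
  D_m=\sum_{s=1}^mY_s,
  \qquad
  Z_m=\sum_{j=1}^Ke^{-\eta D_{m,j}},
  \qquad
  P_{m,j}=\frac{e^{-\eta D_{m,j}}}{Z_m},
  \qquad
  F_m=\E\ip{P_m}{\Delta}\ge0.
\]
Note that $Z_0=K$, and that $Z_m\ge1$ because $D_{m,1}=0$.

\begin{lemma}[From blocks to prefix lengths]\label{lem:clock}
For all $T\ge1$, we have $\Reg_T\le1+4\sum_{m\ge1}F_m$.
\end{lemma}

\begin{proof}
Subtracting $L_{r,1}$ from every $L_{r,j}$ leaves \eqref{eq:softmax} unchanged.
So, given $M_r=m$, the probability vector in \eqref{eq:softmax} is distributed as $P_m$.
Round $1$ costs at most $1$, and therefore
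\[
  \Reg_T
  \le1+\sum_{r\ge0}|B_{r+1}|\,\E[\Delta_{A_{r+1}}]
  =1+\sum_{r\ge0}\frac{2^{r+1}}{|C_r|}\sum_{m\in C_r}F_m.
\]
The claim follows because $|C_r|\ge2^{r-1}$ and the sets $C_r$ partition the positive integers.
\end{proof}

\subsection{The sum of softmax errors}

\begin{lemma}[Cumulative softmax error]\label{lem:master}
For every $\eta>0$,
\[
  \sum_{m\ge1}F_m\le16\,\frac{\log K}{\dmin}+2\,\frac{\log K}{\eta}.
\]
\end{lemma}

\begin{proof}
For $m\ge1$ let
\[
  W_m=\max_{j\in[K]}\Bigl(\Delta_j-\frac{2D_{m,j}}{m}\Bigr).
\]
The term $j=1$ is zero, so $W_m\ge0$.
Since $P_m$ is a probability vector,
\begin{equation}\label{eq:split}
  F_m\le2\,\E\ip{P_m}{D_m/m}+\E[W_m].
\end{equation}

\paragraph{Empirical-gap contribution.}
The vector $P_m$ is a symmetric function of the i.i.d.\ vectors $Y_1,\ldots,Y_m$, so $\E\ip{P_m}{Y_s}$ is the same for all $s\le m$.
Averaging over $s$ gives $\E\ip{P_m}{D_m/m}=\E\ip{P_m}{Y_m}$.
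By Jensen's inequality,
\begin{equation}\label{eq:btl}
  \eta\ip{P_m}{Y_m}
  \le\log\sum_{j=1}^KP_{m,j}\,e^{\eta Y_{m,j}}
  =\log\frac{Z_{m-1}}{Z_m}.
\end{equation}
Hence, for every $N\ge1$,
\begin{equation}\label{eq:empirical}
  \sum_{m=1}^N\E\ip{P_m}{D_m/m}
  \le\frac1\eta\,\E\Bigl[\log\frac{Z_0}{Z_N}\Bigr]
  \le\frac{\log K}{\eta}.
\end{equation}

\paragraph{Deviation contribution.}
If $W_m>x\ge0$, then some $j\ge2$ has $\Delta_j-D_{m,j}/m>(\Delta_j+x)/2\ge(\dmin+x)/2$.
A union bound and \eqref{eq:hoeffding} give
\begin{equation}\label{eq:tail}
  \Pb(W_m>x)\le\min\bigl\{1,(K-1)e^{-m(\dmin+x)^2/8}\bigr\}.
\end{equation}
The right side is nonincreasing in $m$, so its sum over $m\ge1$ is at most the integral \eqref{eq:integral} with $c=(\dmin+x)^2/8$.
Thus
\begin{equation}\label{eq:deviation}
  \sum_{m\ge1}\E[W_m]
  =\int_0^\infty\sum_{m\ge1}\Pb(W_m>x)\,dx
  \le\int_0^\infty\frac{16\log K}{(\dmin+x)^2}\,dx
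  =16\,\frac{\log K}{\dmin}.
\end{equation}

Sum \eqref{eq:split} over $m\le N$, apply \eqref{eq:empirical} and \eqref{eq:deviation}, and let $N\to\infty$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:privacy} is the privacy claim, and Lemmas~\ref{lem:clock} and~\ref{lem:master} give \eqref{eq:eta-bound}.
Now let $\eta=\min\{\varepsilon/2,1/8\}$, so that $2\eta\le\varepsilon$.
Since $\dmin\le1$ and $K\ge2$, we have $1/\eta\le2/\varepsilon+8/\dmin$ and $1\le2\log K/\dmin$.
Substituting these in \eqref{eq:eta-bound} gives \eqref{eq:eps-bound}.
\end{proof}

\section{Why the Case Analysis Disappears}\label{sec:why}

The potential argument of \cite{cesari2026} \emph{adds} a fresh sample to the softmax.
This multiplies the unnormalized weight of action $j$ by a factor whose mean is bounded by $\exp(-\eta\Delta_j+\eta^2/2)$.
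The bound is useful only when $\Delta_j$ is at least of order $\eta$.
Actions with smaller gaps are therefore left out of their potential.
They are handled by grouping them into dyadic gap classes and splitting time at a separate threshold for each class.

Inequality \eqref{eq:btl} instead \emph{removes} a sample.
In this direction there is no second-order term, so every action can stay in the potential.
What we then control is the empirical gap, and $W_m$ pays for passing to the true gap.

Since $W_m$ does not depend on how the action is selected, the argument applies to other selection rules.
Removing half of the samples in one step also makes the random prefix unnecessary.

\begin{proposition}[Whole blocks and arbitrary noise]\label{prop:noise}
Let $G,G^{(0)},G^{(1)},\ldots$ be i.i.d.\ integrable random vectors in $\mathbb{R}^K$, independent of the losses.
Change the algorithm so that $A_{r+1}$ is the smallest maximizer of
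$G^{(r)}_j-\eta\sum_{t\in B_r}X_{t,j}$ over $j\in[K]$.
Then, for all $T\ge1$,
\[
  \Reg_T\le1+64\,\frac{\log K}{\dmin}+8\,\frac{\Gamma}{\eta},
  \qquad\text{where}\quad
  \Gamma=\E\bigl[\max_jG_j-G_1\bigr].
\]
\end{proposition}

\begin{proof}
Let $J_m$ be the smallest maximizer of $G_j-\eta D_{m,j}$, and let $\varphi_m$ be the expected value of the maximum.
For $0\le k<m$, bounding the maximum at time $k$ below by its value at $J_m$ gives
\[
  \varphi_k-\varphi_m
  \ge\eta\sum_{s=k+1}^m\E[Y_{s,J_m}]
  =\eta(m-k)\,\E[D_{m,J_m}/m].
\]
The equality holds because $J_m$ is symmetric in $Y_1,\ldots,Y_m$.
By the definition of $W_m$, it follows that
\[
  (m-k)\,\E[\Delta_{J_m}]\le\frac2\eta(\varphi_k-\varphi_m)+(m-k)\,\E[W_m].
\]
Sum this over $(k,m)=(0,1),(1,2),(2,4),\ldots,(2^{T-1},2^T)$.
The first terms on the right telescope to at most $2\Gamma/\eta$, since $\varphi_0=\E[\max_jG_j]$ and $\varphi_m\ge\E[G_1]$.
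The intervals $(k,m]$ are disjoint and the bound \eqref{eq:tail} is nonincreasing in $m$, so \eqref{eq:integral} gives
\[
  \sum_{(k,m)}(m-k)\,\Pb(W_m>x)\le\frac{16\log K}{(\dmin+x)^2}.
\]
Integrating over $x\ge0$ shows that the second terms add up to at most $16\log K/\dmin$.
Finally, round $1$ costs at most $1$, and for $m=2^r$ the action $A_{r+1}$ is distributed as $J_m$ and is played at most $2m\le4(m-k)$ times.
\end{proof}

If the coordinates of $G$ are independent standard Gumbel variables, then $\Gamma=\log K$ and the rule is \eqref{eq:softmax} with $M_r=2^r$.
The proof of Proposition~\ref{prop:privacy} applies unchanged, so Theorem~\ref{thm:main} also holds when every block is used in full.

If the coordinates are independent standard Laplace variables and $\eta=\varepsilon/2$, the rule is the follow-the-noisy-leader rule of \cite{hu2021}, run on the blocks $B_r$ with noise scale $2/\varepsilon$.
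It is $\varepsilon$-differentially private: raising the winner's noise by $2\eta$ compensates for any change in one loss vector, and changes the noise density by a factor of at most $e^{2\eta}$.
Here Jensen's inequality gives
\[
  \Gamma\le2\log\bigl(K\,\E[e^{G_1/2}]\bigr)=2\log(4K/3)\le3\log K,
\]
so the regret is at most $1+64\log K/\dmin+48\log K/\varepsilon$.

\section{Conclusion}

The two terms of the optimal private rate correspond to the two terms of \eqref{eq:split}.
The term $\log K/\varepsilon$ measures how well a private selection fits the sample it has seen.
The term $\log K/\dmin$ measures how misleading that sample can be, whatever the selection rule.
Bounding them separately proves the theorem of Cesari and Colomboni and shows that the earlier whole-block selection rule attains the same rate.

\end{document}
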